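# The Minimax Privacy Cost of a Sample from an Arbitrary Distribution Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal private samplers are known for a few explicit families of distributions. For a general family, existing methods spend as much privacy on one sample as on an entire model. We show that a sample is quadratically cheaper. Every class with metric entropy $H$ can be sampled from $n$ records, with squared Hellinger error $\alpha$, at a Rényi privacy cost of order $H/(\alpha n^2)$. The previous general bound was $H^2/(\alpha n)^2$, and the new one is minimax-optimal up to a constant. Consequently, about $(H/\alpha+\sqrt{TH/\alpha})/\epsilon$ records are necessary and sufficient for $T$ different sampling queries under $(\epsilon,\delta)$-differential privacy, whereas $T$ models require $H\sqrt T/(\alpha\epsilon)$. The upper bounds extend to classes of infinite entropy that have a learner tolerating deletions.

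## I. Introduction

A generative model can disclose the records on which it was trained. Differential privacy (DP) [2] limits this disclosure at the expense of accuracy, and the best balance between the two is the privacy-utility trade-off (PUT).

In *private sampling*, a client holds a dataset and releases a sample that resembles it [3], [6]. Park, Asoodeh and Lee [1] treat a sampler as a map between distributions and measure its error by an $f$-divergence. Under local DP, they find the exact PUT for finite alphabets and for densities confined to a band. They also show that hiding the client's entire distribution is impossible for many natural classes. They leave other classes open. For a client that only has data, they suggest estimating the distribution first, and they prove a Lipschitz bound for their map.

We study arbitrary classes under the requirement that each record be hidden. This makes a Lipschitz bound the privacy guarantee itself, because one record moves the empirical distribution by at most $1/n$. Privacy of individual records is also the aim in private text generation [4], one of the applications named in [1]. There, as in private prediction [5], one dataset answers many different prompts, and the cost of a single answer determines how many can be given.

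For a general class, the standard method is to select a model privately from a cover of size $e^H$ and then sample from it [12]. At accuracy $\alpha$ this has privacy parameter of order $H/(\alpha n)$, so its Rényi cost is bounded by the square of that quantity. This analysis gains nothing from the fact that the model stays hidden. A gain of a factor of the dimension is known for Gaussians and some product distributions [6]–[8], but the proofs depend on the form of those families.

We show that this gain needs no structure at all. Our contributions are as follows.

- For every class of entropy $H$, we construct a pure-DP sampler whose cost per sample is $O(H/(\alpha n^2))$. A matching converse shows that the alphabet of size $H$ is, up to constants, a hardest class of that entropy.
- We convert any learner that uses $m$ records and tolerates the deletion of a fraction of order $\alpha$ into an approximate-DP sampler of cost $\tilde O(m/n^2)$.
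- We determine the number of records needed for $T$ sampling queries under $(\epsilon,\delta)$-DP, up to a factor $\log(1/\delta)$. No method that releases models can match it.
- For the $d$-dimensional Gaussian mixtures that form the running example of [1], one $(\epsilon,\delta)$-DP sample of fixed accuracy takes $\tilde O(d+\sqrt d/\epsilon)$ records. Selection takes order $d/\epsilon$.

## II. Problem Formulation

### A. Notations and preliminaries

Let $\mathcal P(\mathcal X)$ be the set of distributions on $\mathcal X$. Small letters denote densities with respect to a dominating measure $\mu$. The norm and inner product of functions are those of $L^2(\mu)$. We write $D_{\rm TV}$ for total variation distance and
$$D_{\rm H}(P,Q)=\|\sqrt p-\sqrt q\|^2$$
for squared Hellinger distance. It is an $f$-divergence, so it is jointly convex and satisfies the data-processing inequality.

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides logarithmic factors. Measure-theoretic conventions are in Appendix A.

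### B. System model

A client holds $n$ independent records $X=(X_1,\dots,X_n)$ from an unknown member $P$ of a known class $\tilde{\mathcal P}$. A **sampler** $\mathbf Q$ assigns a distribution $\mathbf Q(x)$ to each dataset $x$, and the client releases one draw from it. Two datasets are neighbors, $x\sim x'$, if they differ in one record.

**Definition II.1.** A sampler is **$(\epsilon,\delta)$-DP** if $\mathbf Q(A|x)\le e^\epsilon\mathbf Q(A|x')+\delta$ for all events $A$ and all $x\sim x'$. Its **leakage** is
$$\rho(\mathbf Q)=\sup_{x\sim x'}D_{\rm H}(\mathbf Q(x),\mathbf Q(x')).$$

We always impose DP together with a leakage bound. The leakage then controls the Rényi privacy cost [25] and the cost of repeated use.

**Lemma II.2.** *Let $\lambda\ge1$.*

*(a) For a $(1/\lambda,0)$-DP sampler with leakage $\rho$, the Rényi divergence of order $1+\lambda$ between neighboring outputs is at most $103\lambda\rho$.*

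*(b) Let $\epsilon\le1$, $0<\delta\le1/2$ and $\lambda=2\log(2/\delta)/\epsilon$. Suppose that each of $T$ adaptively chosen samplers is $(1/\lambda,\delta/(4T\lambda))$-DP and has leakage at most $\epsilon/(206T\lambda)$. Then their joint output is $(\epsilon,\delta)$-DP.*

The **error** of a sampler is $\sup_{P\in\tilde{\mathcal P}}D_{\rm H}(P,\mathbb E\,\mathbf Q(X))$. Our converses concern this quantity. Our upper bounds control $\mathbb E\,D_{\rm H}(P,\mathbf Q(X))$, which is at least as large by convexity.

Let $\rho^*(\tilde{\mathcal P},n,\alpha,\epsilon,\delta)$ be the infimum of the leakage over $(\epsilon,\delta)$-DP samplers with error at most $\alpha$. For $H\ge1$, let $\mathfrak F(H,\alpha)$ consist of all classes, on any space, that are covered by at most $e^H$ balls of $D_{\rm H}$-radius $\alpha/10^4$.

### C. Related work

The closest work in formulation is [1], which builds on [3]. Later work in the local model treats neighborhoods of a public distribution [14], Wasserstein error [15] and multiple outputs [16].

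Sampling with record-level privacy was introduced in [6]. Sharp or nearly sharp results cover finite alphabets [6], [9], [11], binary products [6], [7] and Gaussians [7], [8], [10]. For linear generators, hiding the model is known to amplify privacy by an amount that grows with the dimension [17].

The general-purpose methods are hypothesis selection [12] and the recent sampler of Afzali et al. [13], which applies to every learnable class. Combined with advanced composition, both answer $T$ different queries at roughly $\sqrt T$ times their cost for one query. Our bounds place the complexity of the class under the square root together with $T$.

Several of our ingredients are known. We use the exponential mechanism [18] with the tests of Baraud and Birgé [19]. Gaussian arguments for Lipschitz maps into Hilbert space go back to the extension theorems of [20], [21], and Gaussian smoothing of a maximum is familiar in online learning [22]. The construction from a learner uses monotonization over sub-datasets, as in [23], and subsample-and-aggregate [24]. Lemma II.2 is a moment calculation in the style of [25]. The converse for many queries is a fingerprinting argument [26].

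## III. Main Results

### A. Optimal private sampling over classes of finite entropy

Our samplers first compute a nonnegative function $F$ that estimates $\sqrt p$, and then convert it into a distribution. Fix any $Q_0\in\mathcal P(\mathcal X)$. With $\bar F=F/\max(1,\|F\|)$ and $s=\|\bar F\|^2$, define
$$\mathsf S_\alpha(F)=(1-\alpha)(2-s)\,\bar F^2\mu+\big(\alpha+(1-\alpha)(1-s)^2\big)Q_0. \tag{1}$$
This is a probability measure, because $(2-s)s+(1-s)^2=1$. None of our bounds depends on $Q_0$.

Take any distributions $P_1,\dots,P_M$, and let $H\ge\max(1,\log M)$ and $0<\alpha\le1$. Put
$$v_j=\sqrt{p_j},\qquad \psi_{jk}=\frac{v_k-v_j}{v_k+v_j},\qquad s_j(P)=\max_k\int\psi_{jk}\,dP,$$
with $0/0=0$. Let $g$ be a standard Gaussian vector in the span of the $v_j$. With $\beta=H/\alpha$ and $\sigma^2=\beta/8$, define
$$w_j(P)=\mathbb E_g\frac{\exp(-\beta s_j(P)+\sigma\langle g,v_j\rangle)}{\sum_k\exp(-\beta s_k(P)+\sigma\langle g,v_k\rangle)},\qquad
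\mathbf Q^*(P)=\mathsf S_\alpha\Big(\sum_jw_j(P)v_j\Big). \tag{2}$$

**Theorem III.1.** *For all $P,P'\in\mathcal P(\mathcal X)$ and all events $A$,*
$$D_{\rm H}(\mathbf Q^*(P),\mathbf Q^*(P'))\le\frac{128H}{\alpha}D_{\rm TV}(P,P')^2, \tag{3}$$
$$\mathbf Q^*(A|P)\le\exp\Big(\frac{31H}{\alpha}D_{\rm TV}(P,P')\Big)\mathbf Q^*(A|P'). \tag{4}$$
*If $\hat P$ is the empirical distribution of $n$ independent records from any $P$, then*
$$\mathbb E\,D_{\rm H}(P,\mathbf Q^*(\hat P))\le10^4\max\Big\{\min_jD_{\rm H}(P,P_j),\ \alpha,\ \frac Hn\Big\}. \tag{5}$$

Applied to $\hat P$, the sampler is $(31H/(\alpha n),0)$-DP and has leakage at most $128H/(\alpha n^2)$. The map does not depend on $n$, so clients with datasets of different sizes can share it. Its leakage cannot be improved.

**Theorem III.2.** *Let $\alpha\le1/576$, $H\ge C$, $0<\epsilon\le1$, $\delta\ge0$ and $n\ge CH/(\alpha\epsilon)$. Then*
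$$c\,\frac{H}{\alpha n^2}\ \le\sup_{\tilde{\mathcal P}\in\mathfrak F(H,\alpha)}\rho^*(\tilde{\mathcal P},n,\alpha,\epsilon,\delta)\ \le\ C\,\frac H{\alpha n^2}.$$

The converse follows from a bound that also applies to individual classes.

**Proposition III.3.** *Suppose that $\tilde{\mathcal P}$ contains a family $\{P_\theta:\theta\in[-1,1]^d\}$ with the following properties.*

- *$D_{\rm H}(P_\theta,P_{\theta'})\le J|\theta-\theta'|^2$ for all $\theta,\theta'$.*
- *$\mathbb E\,D_{\rm H}(P_\theta,P_{\theta'})\ge16\alpha$ for independent uniform $\theta,\theta'$.*
- *Two independent draws from any $P_\theta$ differ with probability at most $\kappa$.*

*Then every sampler with error at most $\alpha$ has leakage at least $4\alpha/(\kappa n(1+2nJ))$.*

### B. Private sampling over robustly learnable classes

Classes with unbounded parameters often have no finite cover. For them we start from a non-private learner. Assume that $\tilde{\mathcal P}$ is dominated by a $\sigma$-finite measure $\mu$.

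**Definition III.4.** An **$(m,r,\alpha)$-learner** is a measurable map $L$ from lists of $m$ records, some of which may be erased, to distributions with a $\mu$-density. We require the following for every $P\in\tilde{\mathcal P}$. With probability at least $15/16$ over $X\sim P^m$, we have $D_{\rm H}(P,L(z))\le\alpha$ for all $z$ obtained from $X$ by erasing at most $r$ records.

**Theorem III.5.** *Suppose that $\tilde{\mathcal P}$ has an $(m,r,\alpha)$-learner with $\alpha\le1/2$ and $1/\alpha\le r\le m$. Put $\tau=r/m$. If $\epsilon,\delta\in(0,1]$ and*
$$n\ge\frac{Cm}{\epsilon}\log\frac{e}{\alpha\delta\tau},$$
*then there is an $(\epsilon,\delta)$-DP sampler with error at most $70\alpha$ and leakage at most*
$$C\,\frac\alpha\tau\log\Big(\frac e\tau\Big)\frac m{n^2}.$$

Any learner that tolerates adversarial replacement of $r$ records qualifies. For example, suppose that the sets $\{p>p'\}$ of the class have VC dimension $V$. The minimum-distance estimator [27] then gives $m=O(V/\alpha^2)$ and $\tau=\Theta(\alpha)$. This covers every finite-dimensional exponential family, with no bound on its parameters.

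### C. Optimal private sampling for many queries

Now let the records have an unknown law $P$ on a space $\mathcal Z$. A **query** consists of a map $\phi_t:\mathcal Z\to\mathcal X_t$ and a class $\tilde{\mathcal P}_t$ containing the law $\phi_t(P)$. For instance, $\phi_t$ may extract a record's response to the $t$-th prompt. An answer is $\alpha$-accurate if its law is within $\alpha$ of $\phi_t(P)$ in $D_{\rm H}$. Every record may be relevant to every query.

**Theorem III.6.** *Let $\alpha\le1/576$, $H\ge C$, $0<\epsilon\le1$ and $0<\delta\le1/2$.*

*(a) Any $T$ queries with classes in $\mathfrak F(H,\alpha)$ can be answered $\alpha$-accurately, with joint $(\epsilon,\delta)$-DP, when*
$$n\ge\frac C\epsilon\left(\frac H\alpha\log\frac1\delta+\sqrt{\frac{TH}{\alpha}\log\frac1\delta}\right).$$

*(b) There are $T$ such queries for which every $\alpha$-accurate $(\epsilon,\delta)$-DP mechanism with $\delta\le\alpha/n$ needs*
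$$n\ge\frac c\epsilon\left(\frac H\alpha+\sqrt{\frac{TH}\alpha}\right).$$

*(c) For the same queries and privacy parameters, releasing $T$ models, each with expected $D_{\rm H}$-error at most $\alpha$, needs $n\ge cH\sqrt T/(\alpha\epsilon)$.*

Thus about $H/\alpha$ different queries can be answered with the number of records needed, in the worst case, for one. If each class instead has an $(m,r,\alpha)$-learner with $\tau=\Theta(\alpha)$, then Theorem III.5 and Lemma II.2 give $n=\tilde O((m+\sqrt{Tm})/\epsilon)$ at error $O(\alpha)$.

### D. Proof sketch of the theorems

*Achievability part.* Let $\Phi(P,g)$ be the logarithm of the denominator in (2). Gaussian integration by parts gives
$$\sum_jw_j(P)v_j=\sigma^{-1}\,\mathbb E[g\,\Phi(P,g)].$$
One record changes the scalar $\Phi$ by at most $2\beta/n$. It therefore changes this vector by at most $2\beta/(\sigma n)$, whatever the dimension.

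We want $\sigma$ as large as accuracy permits. The Gaussian perturbation favors a candidate at squared distance $D$ from the best one by about $\sigma^2D/2$. The score penalizes that candidate by about $\beta D/8$. So we can afford $\sigma^2=\beta/8$, and the squared sensitivity is of order $\beta/n^2$.

For Theorem III.5, we replace $\Phi$ by a min–max over erasure patterns. The same identity makes the learner stable on every dataset. A weighted average of order statistics then adds DP while preserving this stability.

*Converse part.* An accurate sampler must change its output as $P$ changes. The Efron–Stein, Cramér–Rao and Poincaré inequalities bound this variation in terms of the leakage. For $T$ queries, we correlate the answers with the score of each record.

## IV. Discussions on the Proposed Mechanism

### A. Exact implementation

The expectation in (2) need not be computed. To draw an index from $w(P)$, draw $g$ and run the exponential mechanism with the perturbed scores.

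A *trial* draws two independent indices $j,k$ in this way and then draws $Y\sim(P_j+P_k)/2$. It accepts with probability $2v_j(Y)v_k(Y)/(p_j(Y)+p_k(Y))$. The sub-density of an accepted output is exactly $(\sum_jw_jv_j)^2$.

With probability $\alpha$, the sampler draws from $Q_0$. Otherwise it makes up to two trials, and draws from $Q_0$ if both fail. The resulting law is (1). Given the Gram matrix of the $v_j$, and routines to evaluate and sample the $P_j$, this takes polynomially many real-arithmetic operations in $M$ and $n$.

### B. Adaptively chosen queries

**Proposition IV.1.** *In Theorem III.6(a), let each query be chosen from a countable set of valid queries on the basis of earlier answers. The transcript is still $(\epsilon,\delta)$-DP. The distribution $\mathbf Q_t$ of the $t$-th answer, given the data and the past, satisfies*
$$\mathbb E\,D_{\rm H}(\phi_t(P),\mathbf Q_t)\le\alpha+C\epsilon^2/\log(1/\delta).$$

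### C. A single sample from a smooth class

By Theorem III.6(b), the cost $H/(\alpha\epsilon)$ of one $(\epsilon,\delta)$-DP sample cannot be reduced for all classes; for finite alphabets this was shown in [6]. Mild smoothness removes the obstruction.

**Proposition IV.2.** *Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$. Suppose that every $P\in\tilde{\mathcal P}$ has a $\mu$-density with $\int|\nabla\sqrt p|^2d\mu\le B$. Suppose also that at most $e^H$ of its members, $H\ge1$, cover $\tilde{\mathcal P}$ at radius $\alpha\le1$. Put $k=\lceil B/\alpha\rceil$. For $\epsilon,\delta\in(0,1]$, there is an $(\epsilon,\delta)$-DP sampler with error at most $C\alpha$ whenever*
$$n\ge C\left(\frac H\alpha+\frac{\sqrt H}{\alpha\epsilon}\Big(2\log\frac3\delta\Big)^{k/2}\right).$$

## V. Examples

### A. Finite data space

On an alphabet of size $k\ge3$, consider the linear sampler of [1] that mixes $\hat P$ with weight $\alpha/2$ of the uniform distribution. Every probability is at least $\alpha/(2k)$, and one record changes two of them by at most $1/n$. Hence its leakage is at most $k/(\alpha n^2)$, and it is $(2k/(\alpha n),0)$-DP.

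The family in Appendix C.4 gives a matching lower bound on leakage for $\alpha\le1/576$ and $n\ge k/\alpha$. Theorem III.2 therefore says that every class of entropy $H$ can be sampled as cheaply as an alphabet with $H$ letters.

### B. Gaussian mixtures

Let $\tilde{\mathcal P}$ contain all mixtures of $\mathcal N(\theta,I_d)$ with $|\theta|\le1$, with any number of components. Fix $\alpha\le1/128$. Constants in this subsection may depend on $\alpha$.

*Entropy.* Let $\varphi_\theta$ be the Lebesgue density of $\mathcal N(\theta,I_d)$. Form $P_N$ from $N$ independent draws of the mixing law of $P$. Since $D_{\rm H}\le\chi^2$, Jensen's inequality gives
$$\mathbb E\,D_{\rm H}(P,P_N)\le\frac1N\,\mathbb E_{\theta,\theta'}\int\frac{\varphi_\theta^2}{\varphi_{\theta'}}\le\frac{e^4}N.$$
Also $D_{\rm H}(\varphi_\theta,\varphi_{\theta'})=2(1-e^{-|\theta-\theta'|^2/8})$. Rounding the centers to a net of the ball therefore gives $H=O(d)$.

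*Leakage.* The subfamily $\mathcal N(\theta/\sqrt d,I_d)$, $\theta\in[-1,1]^d$, has $J=1/(4d)$ and mean separation at least $1/8$. Proposition III.3, at error $1/128$ and with $\kappa=1$, gives
$$\rho\ge\frac1{32(n+n^2/d)}. \tag{6}$$
Thus $\rho^*=\Theta(d/n^2)$ once $n$ is a large multiple of $d/\epsilon$.

*One sample.* Relative to the standard Gaussian, $|\nabla\log p|\le1$. So Proposition IV.2 applies with $B=1/4$, and $\tilde O(d+\sqrt d/\epsilon)$ records suffice. An $(\epsilon,\delta)$-DP sampler has leakage at most $\epsilon^2+4\delta$ (Appendix B). By (6), order $\sqrt d/\epsilon$ records are necessary when $\epsilon\le d^{-1/2}$ and $\delta\le\epsilon^2$.

## VI. Conclusion

We determined, up to a constant, the minimax privacy cost of one sample from a class of given entropy. The cost is linear in the entropy, while that of a model is quadratic. A single mechanism attains it for all such classes and gives a nearly optimal number of records for many queries.

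Two questions remain. One is to characterize the optimal leakage of each individual class. The other is to find the exact constant, as [1] does in the local model. Limitations are listed in Appendix E.

## Appendix A. Measure-Theoretic Conventions

All spaces are standard Borel and all dominating measures are $\sigma$-finite, so $L^2(\mu)$ is separable. We fix versions of the tests $\psi_{jk}$, and they are zero on any set that is null for all candidates only up to this choice. The proof of (5) uses just $|\psi_{jk}|\le1$, antisymmetry, and the identity $(v_j+v_k)\psi_{jk}=v_k-v_j$. These properties persist when $\mu$ is enlarged, so we may assume there that $P\ll\mu$.

We write $\langle g,\cdot\rangle$ for an isonormal Gaussian process on $L^2(\mu)$ [28]. Its restriction $g_V$ to a finite-dimensional subspace $V$ is a standard Gaussian vector. For a square-integrable function $\Phi$ of $g$, the vector $\mathbb E[g\Phi]$ is defined by
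$$\langle\mathbb E[g\Phi],u\rangle=\mathbb E[\langle g,u\rangle\Phi].$$
The vectors constructed below are weakly measurable in the data, and hence measurable.

## Appendix B. Basic Tools

**Lemma B.1.** *If $|\Phi-\Phi'|\le b$, then $\|\mathbb E[g\Phi]-\mathbb E[g\Phi']\|\le b$. If $\Phi=\varphi(g_V)$ with $\varphi$ Lipschitz, then $\mathbb E[g\Phi]=\mathbb E\nabla\varphi(g_V)$.*

*Proof.* For a unit vector $u$, we have $|\mathbb E[\langle g,u\rangle(\Phi-\Phi')]|\le b\,\mathbb E|\langle g,u\rangle|\le b$. The second claim is Gaussian integration by parts for directions in $V$, and independence for directions orthogonal to $V$. ∎

**Lemma B.2.** *Let $F,F'\ge0$ satisfy $\|F-F'\|\le\Delta$.*

*(a) $D_{\rm H}(\mathsf S_\alpha(F),\mathsf S_\alpha(F'))\le4\Delta^2$.*

*(b) $D_{\rm H}(P,\mathsf S_\alpha(F))\le8\|F-\sqrt p\|^2+4\alpha$.*

*(c) Suppose also that $F'\le e^\eta F+E$ pointwise, where $\eta\ge0$, $E\ge0$ and $\|E\|\le\zeta$. Then for every event $A$,*
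$$\mathsf S_\alpha(F')(A)\le e^{2\eta+4\Delta/\sqrt\alpha}\,\mathsf S_\alpha(F)(A)+3\zeta.$$

*Proof.* By data processing, we may replace $Q_0$ by a point mass at a new symbol $\bot$. The square-root density of (1) is then
$$U(F)=\Big(\sqrt{(1-\alpha)(2-s)}\,\bar F,\ \sqrt{\alpha+(1-\alpha)(1-s)^2}\Big).$$

(a) The projection $F\mapsto\bar F$ is 1-Lipschitz. On the unit ball, consider the map $\bar F\mapsto(\sqrt{2-s}\,\bar F,\,1-s)$. Its derivative stretches tangential directions by $\sqrt{2-s}$ and the radial direction by $2/\sqrt{2-s}$, and their images are orthogonal. So it is 2-Lipschitz. The last step, $(f,b)\mapsto(\sqrt{1-\alpha}f,\sqrt{\alpha+(1-\alpha)b^2})$, is 1-Lipschitz. Hence $U$ is 2-Lipschitz.

(b) Combine (a) with $\|U(\sqrt p)-(\sqrt p,0)\|^2=2-2\sqrt{1-\alpha}\le2\alpha$.

(c) We have $|s-s'|\le2\Delta$. Each of $\max(1,\|F\|)$ and $\sqrt{2-s}$ therefore changes by a factor at most $e^\Delta$. The $\bot$-coordinate is at least $\sqrt\alpha$ and changes by at most $2\Delta$. Thus
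$$U(F')\le e^{\eta+2\Delta/\sqrt\alpha}U(F)+\sqrt2\,(E,0).$$
Put $y=\|U(F')\mathbf 1_A\|\le1$ and $z=e^{\eta+2\Delta/\sqrt\alpha}\|U(F)\mathbf 1_A\|$. Then $y\le z+\sqrt2\zeta$. If $y>z$, this gives $y^2-z^2\le2\sqrt2\zeta$. ∎

**Proof of Lemma II.2.** Let $Q,Q'$ be neighboring outputs of a $(1/\lambda,\delta_0)$-DP sampler with leakage $\rho$. Put $B=\{q>e^{2/\lambda}q'\}$. Then $Q(B)\le e^{-1/\lambda}Q(B)+\delta_0$, so $Q(B)\le2\lambda\delta_0$.

For $0\le z\le e^{2/\lambda}$, the second derivative of $z^{1+\lambda}$ is at most $2e^2\lambda^2$, and $(z-1)^2\le(1+e)^2(\sqrt z-1)^2$. Taylor's theorem gives
$$z^{1+\lambda}\le1+(1+\lambda)(z-1)+103\lambda^2(\sqrt z-1)^2.$$
The right side is nonnegative for larger $z$. Substituting $z=q/q'$, multiplying by $q'$ and integrating, we obtain
$$\mathbb E_Q\big[(q/q')^\lambda\mathbf 1_{B^c}\big]\le1+103\lambda^2\rho.$$
With $\delta_0=0$, this proves (a).

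For (b), apply the bound conditionally at each step and use Markov's inequality. The log-likelihood ratio of the transcript exceeds $\epsilon$ with probability at most
$$2T\lambda\delta_0+\exp(103T\lambda^2\rho-\lambda\epsilon)\le\delta.$$
This implies $(\epsilon,\delta)$-DP. ∎

Finally, we verify the bound $\rho\le\epsilon^2+4\delta$ used in Section V. Where $q\ge q'$, put $\tilde q=\min(q,e^\epsilon q')$. Then $(\sqrt q-\sqrt{q'})^2\le2(q-\tilde q)+\epsilon^2q/2$, whose integral is at most $2\delta+\epsilon^2/2$. The other region is symmetric.

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem III.1

Write $F(P)=\sum_jw_j(P)v_j$ and
$$\Phi(P,g)=\log\sum_j\exp(-\beta s_j(P)+\sigma\langle g,v_j\rangle).$$

*Privacy.* Let $\vartheta=D_{\rm TV}(P,P')$. Since $|\psi_{jk}|\le1$, every score changes by at most $2\vartheta$. Hence $|\Phi(P,g)-\Phi(P',g)|\le2\beta\vartheta$. By Lemma B.1, $F(P)=\mathbb E[g\Phi(P,g)]/\sigma$, and
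$$\|F(P)-F(P')\|\le2\beta\vartheta/\sigma=\sqrt{32\beta}\,\vartheta.$$
Lemma B.2(a) now gives (3).

Each weight changes by a factor at most $e^{4\beta\vartheta}$, and so does $F$ at each point. Lemma B.2(c) with $\zeta=0$ gives (4), because $8\beta+4\sqrt{32\beta/\alpha}\le31\beta$ when $H\ge1$.

*The tests.* Put $v=\sqrt p$, $D_j=\|v-v_j\|^2$, $D_{jk}=\|v_j-v_k\|^2$ and $u=v-(v_j+v_k)/2$. Pointwise,
$$v^2\psi_{jk}=\tfrac14(v_k^2-v_j^2)+u(v_k-v_j)+u^2\psi_{jk}.$$
The first term integrates to zero and the second to $(D_j-D_k)/2$. The integral of the third is at most $\|u\|^2=(D_j+D_k)/2-D_{jk}/4$. Also, $v|\psi_{jk}|\le|v_k-v_j|+|v-v_j|$. Therefore
$$\mathbb E_P\psi_{jk}\le D_j-\tfrac14D_{jk},\qquad\mathbb E_P\psi_{jk}^2\le2D_{jk}+2D_j.$$

Let $o$ minimize $D_j$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_Pe^{\psi_{ok}/16}\le\exp\big(\tfrac1{16}(\tfrac98D_o-\tfrac18D_{ok})\big).$$
Define $Z=\max_k\big(\int\psi_{ok}\,d\hat P+D_{ok}/8\big)$. Using independence and summing over $k$, we get
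$$\mathbb E\,e^{nZ/16}\le\exp\big(H+\tfrac{9}{128}nD_o\big),\qquad\text{and hence}\qquad\mathbb EZ\le\tfrac98D_o+\tfrac{16H}n. \tag{7}$$
By definition $s_o(\hat P)\le Z$. Since $\psi_{jo}=-\psi_{oj}$, we also have $s_j(\hat P)\ge D_{oj}/8-Z$.

*Accuracy.* Fix the data. Let $w^g$ be the weights in (2) before averaging, and let $\mathrm{Ent}(w^g)$ be their Shannon entropy. Put $\xi_j=\sigma\langle g,v_j-v_o\rangle$. We have
$$\sum_jw_j^g(-\beta s_j+\sigma\langle g,v_j\rangle)+\mathrm{Ent}(w^g)=\Phi\ge-\beta s_o+\sigma\langle g,v_o\rangle.$$
Rearranging and applying the Gibbs variational inequality gives
$$\beta\sum_jw^g_j(s_j-s_o)\le\sum_jw_j^g\xi_j+\mathrm{Ent}(w^g)
\le\frac{\sigma^2}2\sum_jw_j^gD_{oj}+\log\sum_je^{\xi_j-\sigma^2D_{oj}/2}.$$
The variance of $\xi_j$ is $\sigma^2D_{oj}$, so each exponential has mean one. By Jensen's inequality, the last logarithm has mean at most $H$.

Now use $s_j-s_o\ge D_{oj}/8-2Z$ and $\sigma^2=\beta/8$. This yields $\frac\beta{16}\sum_jw_jD_{oj}\le2\beta Z+H$. By convexity, $\|F(\hat P)-v_o\|^2\le32Z+16\alpha$, so
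$$\|F(\hat P)-v\|^2\le2D_o+64Z+32\alpha. \tag{8}$$
By (7) and Lemma B.2(b), the expected error is at most $592D_o+8192H/n+260\alpha$. This proves (5). ∎

### C.2 Proof of Theorem III.5

Put $\Lambda=\log(e/\tau)$. Call $x\in\mathcal X^m$ *good for $P$* if the event in Definition III.4 holds at $x$.

**Lemma C.1.** *There is a map $F$ from $\mathcal X^m$ to the nonnegative part of the unit ball of $L^2(\mu)$ with the following properties.*

- *$\|F(x)-F(x')\|\le48\sqrt{\alpha\Lambda/r}$ for all $x\sim x'$.*
- *$\|F(x)-\sqrt p\|^2\le\alpha$ whenever $x$ is good for $P$.*

*Proof.* Let $v(z)$ be the square-root density of $L(z)$, and let $k(z)$ count the erased entries of $z$. Write $z'\preceq z$ if $z'$ arises from $z$ by erasing zero or more entries. Put $R=12\sqrt{\alpha r\Lambda}$ and $b=2R/r$. Define
$$W(z)=\max\Big(\{-R\}\cup\{\langle g,v(z')\rangle:z'\preceq z,\ k(z')\le r\}\Big),$$
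$$\Phi(z)=\min_{z'\preceq z}\big(W(z')+b\,k(z')\big).$$
Set $F_0(x)=\mathbb E[g\Phi(x)]$ and $F=F_0/\max(\|F_0\|,1/2)$.

*Sensitivity.* Let $x^-$ be $x$ with entry $i$ erased. The minimum for $x$ ranges over a larger set, so $\Phi(x)\le\Phi(x^-)$. Erasing entry $i$ of a minimizer for $x$ does not increase $W$, and it increases $k$ by at most one. So $\Phi(x^-)\le\Phi(x)+b$.

Two neighbors share the same $x^-$, so their values of $\Phi$ differ by at most $b$. By Lemma B.1, the same bound holds for $F_0$. Since $F$ is the projection of $2F_0$ onto the unit ball, its sensitivity is at most $2b=48\sqrt{\alpha\Lambda/r}$.

*Accuracy.* Let $\mathcal V=\{v(z):z\preceq x,\ k(z)\le r\}$, so that $\log|\mathcal V|\le r\Lambda$. As a function of $g$, $\Phi(x)$ is piecewise affine, with gradient in $\mathcal V\cup\{0\}$ almost everywhere. By Lemma B.1, $F_0(x)$ is a convex combination of these vectors. In particular, it is nonnegative.

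Consider the open event $\Omega=\{\max_{u\in\mathcal V}|\langle g,u\rangle|<R\}$. On $\Omega$, a list $z$ with $k(z)>r$ has $W(z)+bk(z)>R>W(x)$, so it is not a minimizer. A list with $k(z)\le r$ has $W(z)>-R$. Hence the gradient lies in $\mathcal V$ almost everywhere on $\Omega$.

If $x$ is good for $P$, the Gaussian maximal inequality applied to the vectors $u-\sqrt p$ gives
$$\mathbb E\max_{u\in\mathcal V}|\langle g,u\rangle|\le1+\sqrt{2\alpha\log(2|\mathcal V|)}\le3\sqrt{\alpha r\Lambda}=R/4.$$
Thus $\Pr(\Omega)\ge3/4$, and $F_0(x)=a\bar v$ with $a\ge3/4$ and $\bar v$ in the convex hull of $\mathcal V$. We have
$$1\ge\|\bar v\|\ge\langle\bar v,\sqrt p\rangle\ge1-\alpha/2\ge3/4.$$
So $\|F_0(x)\|>1/2$ and $F(x)=\bar v/\|\bar v\|$. This unit vector has inner product at least $1-\alpha/2$ with $\sqrt p$, which proves the claim. ∎

*Aggregation.* Put $\ell=\lfloor n/(4m)\rfloor$ and $\eta=\epsilon/4$. Apply Lemma C.1 to $4\ell$ disjoint blocks of records, obtaining $F_1,\dots,F_{4\ell}$. At each point $y$, sort their values as $F_{(1)}(y)\ge\dots\ge F_{(4\ell)}(y)$. Define
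$$G=\sum_{j=\ell+1}^{3\ell}\omega_jF_{(j)},\qquad\omega_j\propto\min\{1,e^{\eta(j-2\ell-1)}\},\qquad\sum_j\omega_j=1.$$
The weights satisfy $\omega_j\le1/\ell$, $\omega_{j+1}\le e^\eta\omega_j$ and $\omega_{\ell+1}\le e^{-\eta\ell}$. The sampler is $\mathsf S_\alpha(G)$.

*Leakage.* Changing one record changes one block. At each point, all order statistics move in the same direction, and their movements sum to the change in that block's value. Therefore
$$\|G-G'\|\le\Delta:=\frac{48}\ell\sqrt{\alpha\Lambda/r}.$$
Lemma B.2(a) gives the stated leakage.

*Differential privacy.* Changing one value gives $F'_{(j)}\le F_{(j-1)}$. Hence
$$G'\le e^\eta G+\omega_{\ell+1}F_{(\ell)}.$$
Since $F_{(\ell)}^2\le\ell^{-1}\sum_iF_i^2$, the last term has norm at most $2e^{-\eta\ell}$. By Lemma B.2(c), the sampler is $(\epsilon/2+192\sqrt{\Lambda/r}/\ell,\ 6e^{-\epsilon\ell/4})$-DP. The assumption on $n$ makes it $(\epsilon,\delta)$-DP.

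*Error.* By Hoeffding's inequality, at most $\ell/2$ blocks fail to be good, except with probability $e^{-\ell/32}\le\alpha$. Suppose this holds, and let $\ell<j\le3\ell$. At each point, either the top $\ell$ or the bottom $\ell$ values are at least as far from $\sqrt p$ as $F_{(j)}$ is. At least $\ell/2$ of those values come from good blocks. Thus
$$(F_{(j)}-\sqrt p)^2\le\frac2\ell\sum_{i\text{ good}}(F_i-\sqrt p)^2.$$
Averaging over $j$ and integrating gives $\|G-\sqrt p\|^2\le8\alpha$. By Lemma B.2(b) and $D_{\rm H}\le2$, the expected error is at most $68\alpha+2\alpha$. ∎

### C.3 Proof of Proposition III.3

Let the sampler have leakage $\rho$. Fix a finite partition $\pi$ of the output space, and put $F(x)=(\sqrt{\mathbf Q(A|x)})_{A\in\pi}$. Neighboring values of $F$ have squared distance at most $\rho$.

Draw $\theta$ uniformly and then $X\sim P_\theta^n$. The variance of a vector will mean the sum of the variances of its coordinates. Resampling a record changes it with probability at most $\kappa$, so the Efron–Stein inequality gives
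$$\mathrm{Var}(F\mid\theta)\le n\kappa\rho/2.$$

Let $G(\theta)=\mathbb E[F\mid\theta]$. Since $D_{\rm H}(P_\theta^n,P_{\theta'}^n)\le nJ|\theta-\theta'|^2$, the Cauchy–Schwarz inequality gives
$$|G_A(\theta')-G_A(\theta)|\le\sqrt{nJ}\,|\theta-\theta'|\,\Big\|(F_A-G_A(\theta))\Big(\sqrt{p_\theta^{\otimes n}}+\sqrt{p_{\theta'}^{\otimes n}}\Big)\Big\|.$$
Thus $G_A$ is Lipschitz. Letting $\theta'\to\theta$ shows that $|\nabla G_A|^2\le4nJ\,\mathrm{Var}(F_A\mid\theta)$ almost everywhere. The Poincaré constant of the cube is $4/\pi^2<1/2$, so
$$\mathrm{Var}F=\mathbb E\,\mathrm{Var}(F\mid\theta)+\mathrm{Var}\,G\le\tfrac12n\kappa\rho(1+2nJ).$$

Take an independent copy $(\theta',X')$. By joint convexity, the mean squared Hellinger distance on the partition between the two output laws is at most $\mathbb E|F(X)-F(X')|^2=2\,\mathrm{Var}F$. The triangle inequality gives
$$\big(\mathbb E\,D_{\rm H}(P_\theta|_\pi,P_{\theta'}|_\pi)\big)^{1/2}\le2\sqrt\alpha+\sqrt{n\kappa\rho(1+2nJ)}.$$
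Along refining partitions that generate the $\sigma$-algebra, the left side increases to at least $4\sqrt\alpha$. The bound follows. ∎

### C.4 Proof of Theorem III.2

For the upper bound, apply Theorem III.1 to the cover, with parameter $\alpha/10^4$.

For the lower bound, put $\gamma=576\alpha$. On the alphabet $\{0\}\cup([d]\times\{\pm1\})$, define
$$P_\theta(0)=1-\gamma,\qquad P_\theta(b,s)=\frac\gamma{2d}\Big(1+\frac{s\theta_b}2\Big),\qquad\theta\in[-1,1]^d.$$
The squared derivative of $\sqrt{1+z/2}$ lies in $[1/24,1/8]$ for $|z|\le1$. Hence
$$\frac\gamma{24d}|\theta-\theta'|^2\le D_{\rm H}(P_\theta,P_{\theta'})\le\frac\gamma{8d}|\theta-\theta'|^2. \tag{9}$$
A grid of constant mesh covers this family at radius $\alpha/10^4$. So the family belongs to $\mathfrak F(H,\alpha)$ for some $d$ with $cH\le d\le H$.

Its mean separation is at least $\gamma/36=16\alpha$. Proposition III.3, with $J=72\alpha/d$ and $\kappa=2\gamma$, gives
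$$\rho\ge\frac1{288\,n(1+144\,n\alpha/d)}.$$
Since $n\ge d/\alpha$, this is at least $cH/(\alpha n^2)$. ∎

### C.5 Proof of Theorem III.6

Part (a) follows from Theorem III.1, with parameter $\alpha/10^4$, and Lemma II.2(b).

For (b) and (c), keep $d$ and $\gamma$ from Appendix C.4. Draw $\theta=(\theta_1,\dots,\theta_T)$ uniformly from $[-1,1]^{T\times d}$. A record equals $(0,\dots,0)$ with probability $1-\gamma$. Otherwise its $T$ coordinates are independent, and coordinate $t$ follows $P_{\theta_t}$ conditioned to be nonzero. Query $t$ asks for coordinate $t$, whose law is $P_{\theta_t}$.

*A general inequality.* Let $f\in[-1,1]^{T\times d}$ be any $(\epsilon,\delta)$-DP output, and put $N=\mathbb E\sum_{t,b}|f_{tb}|/d$. We claim that
$$\mathbb E\langle\theta,f\rangle\le n\big(\epsilon\gamma\min\{N,\sqrt N\}+T\delta\big). \tag{10}$$

The score $S_{tb}(x)$ of a record with respect to $\theta_{tb}$ equals $s/(2+s\theta_{tb})$ if its $t$-th coordinate is $(b,s)$, and it is zero otherwise. Define
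$$K(x,f)=\sum_{t,b}(1-\theta_{tb}^2)f_{tb}S_{tb}(x),$$
so that $|K|\le T$. Differentiating the likelihood and integrating by parts in each $\theta_{tb}$ gives
$$\sum_i\mathbb EK(X_i,f)=\sum_{t,b}\mathbb E\big[(1-\theta_{tb}^2)\,\partial_{tb}\mathbb E[f_{tb}\mid\theta]\big]=2\,\mathbb E\langle\theta,f\rangle.$$

Let $f'$ be the output after $X_i$ is replaced by an independent copy, and put $K'=K(X_i,f')$. Given $\theta$, $f'$ and $X_i\ne0$, the variable $K'$ is a sum of $T$ independent centered terms. The $t$-th term is bounded in absolute value by $|f'_{tb}|$, where $b$ is uniform. So $\mathbb EK'=0$. Bounding the first and second moments gives $\mathbb E|K'|\le\gamma\min\{N,\sqrt N\}$.

Apply DP to the level sets of the positive and negative parts of $K(X_i,\cdot)$, and integrate. This gives
$$\mathbb EK(X_i,f)\le\mathbb EK'+2\epsilon\,\mathbb E|K'|+2T\delta.$$
Summing over $i$ proves (10).

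*(b)* Put $f_{tb}=s$ if the $t$-th answer is $(b,s)$, and $f_{tb}=0$ otherwise. By accuracy, an answer is nonzero with probability at most $(\sqrt\gamma+\sqrt\alpha)^2\le2\gamma$. Hence $N\le2\gamma T/d$.

For an exact sample from $P_{\theta_t}$, the mean of $\langle\theta_t,f_t\rangle$ would be $\gamma/6$. By the Cauchy–Schwarz inequality, Hellinger error $\alpha$ changes this mean by at most $\sqrt\alpha(2\sqrt\gamma+\sqrt\alpha)=49\gamma/576$. Thus $\mathbb E\langle\theta,f\rangle\ge T\gamma/13$. Since $n\delta\le\gamma/576$, (10) yields
$$n\ge\frac c\epsilon\max\Big\{\frac d\gamma,\sqrt{\frac{Td}\gamma}\Big\}.$$

*(c)* Let $f_t$ be the parameter of a member of the family closest to the $t$-th released model. Then $\mathbb E\,D_{\rm H}(P_{\theta_t},P_{f_t})\le4\alpha$, so (9) gives $\mathbb E|\theta_t-f_t|^2\le d/6$. Since $\mathbb E|\theta_t|^2=d/3$, we have $\mathbb E\langle\theta,f\rangle\ge Td/12$. With $N\le T$, (10) gives $n\ge cd\sqrt T/(\gamma\epsilon)$. ∎

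## Appendix D. Proofs of Remaining Propositions

### D.1 Proof of Proposition IV.1

Privacy follows from Lemma II.2(b). Each step has likelihood ratios at most $e$ and leakage $\rho\le c\epsilon^2/(T\log(1/\delta))$. Its KL divergence between neighbors is therefore at most $(1+\sqrt e)^2\rho\le8\rho$.

Let $W$ be the transcript up to the choice of query $t$. Since the records are independent,
$$I(X;W)\le\sum_iI(X_i;W\mid X_{-i})\le8nT\rho.$$
The exponential moment bound in (7) holds for each fixed query. By the Donsker–Varadhan inequality, the bound on $\mathbb EZ$ then holds for the chosen query with $H+I(X;W)$ in place of $H$. By (8) and Lemma B.2(b), the error increases by at most $CT\rho$. ∎

### D.2 Proof of Proposition IV.2

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. We use two standard facts about the Gaussian measure [28]. First, $\|v-\Pi v\|^2\le\|\nabla v\|^2/(k+1)$. Second, every polynomial $f$ of degree at most $k$ satisfies $\|f\|_{L^\nu}\le(\nu-1)^{k/2}\|f\|$ for $\nu\ge2$.

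Take $F=F(\hat P)$ from Appendix C.1, whose sensitivity is at most $\Delta=\sqrt{32H/\alpha}/n$. Put $G=|\Pi F|+\sqrt\alpha$, and sample from $\mathsf S_\alpha(G)$. The first fact gives
$$\|G-\sqrt p\|\le\|F-\sqrt p\|+2\sqrt\alpha.$$
By (7), (8) and Lemma B.2(b), the error is at most $C\alpha$.

For neighboring datasets, put $f=\Pi(F-F')$, $\eta=\epsilon/4$ and $a=\eta\sqrt\alpha$. Then $\|G-G'\|\le\|f\|\le\Delta$. Because $G\ge\sqrt\alpha$,
$$G'\le G+|f|\le e^\eta G+(|f|-a)_+.$$
Choose $\nu=2\log(3/\delta)$. The assumption on $n$ gives $a\ge e\,\nu^{k/2}\Delta$. By the second fact,
$$\|(|f|-a)_+\|^2\le a^{2-\nu}\|f\|_{L^\nu}^\nu\le a^2e^{-\nu}\le(\delta/3)^2.$$
Also $4\Delta/\sqrt\alpha\le\epsilon/2$. Lemma B.2(c) now gives $(\epsilon,\delta)$-DP. ∎

## Appendix E. Limitations

Our guarantee protects individual records, whereas local DP in [1] protects the client's whole distribution. Optimality is up to constants, or up to $\log(1/\delta)$ in Theorem III.6. It holds in the worst case over classes of given entropy, and for classes where Proposition III.3 gives a matching bound. We do not claim it for every individual class.

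Accuracy for many queries is measured separately for each answer. When all the queries are identical, one privately learned model already serves them all. Finally, the first sampler runs in time polynomial in the size of the cover, and the second enumerates erasure patterns. Neither is efficient for general high-dimensional classes.
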